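# Time–parametric control: A short proof of the uniform convergence of the discretized value functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gugat (1999) considered a quadratic control problem with countably many moment equations, in which the controlling time is a parameter. He showed that its optimal value function is continuous. He also showed that the problems with finitely many equations have continuous value functions, which converge to it monotonically and uniformly.

We give a short proof of this theorem on a compact time interval $[\underline T,\overline T]$. We assume that the moment functions form a Riesz sequence both on $[0,\underline T]$ and on $[0,\overline T]$, that the moments are square summable, and that the operators in the objective function are bounded, bijective and causal. By the theorem of Pythagoras, the optimal value is at once an infimum and a supremum of continuous functions of the time and the discretization level. The theorem follows from this identity.

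**Keywords:** Time–minimal control, moment problems, optimal value function, discretization, semicontinuity, uniform convergence

## 1. Introduction

Suppose that a vibrating string or beam has to be brought to rest as quickly as possible. By the method of Russell (1967), the controls that achieve this at time $T$ are the solutions of a countable system of moment equations on $[0,T]$ (see Krabs, 1982, 1992). An admissible control must also obey a bound. For the rotating beam of Krabs (1996), it is a bound on the $L^2$–norm of the torque, which depends on the control through a Volterra operator.

For fixed $T$, one can minimize the amount by which this bound is exceeded, subject to the moment equations. The minimal controlling time is the first time at which the optimal value $\omega(T)$ is nonpositive. A computation retains only $N$ equations and produces a value $\omega_N(T)$; a Newton method based on this truncation is studied in Gugat (2000). One therefore wants a single $N$ to be accurate for all the times considered.

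This is guaranteed by the main theorem of Gugat (1999, Theorems 8.1 and 8.2). Under a Riesz inequality for the moment functions, and for bounded, bijective, causal operators in the objective function, $\omega_N$ and $\omega$ are continuous, and $\omega_N$ increases to $\omega$ uniformly on $[\underline T,\overline T]$. The original proof, the only one known to us, first bounds the primal and the dual solutions uniformly in $T$. It obtains lower semicontinuity from weak limits of rescaled primal solutions, and upper semicontinuity from weak limits of dual solutions. It then repeats the argument for finite $N$, proves pointwise convergence, and applies Dini's theorem.

In this paper we prove the whole theorem from one identity. We use the primal problem for *upper* semicontinuity and the dual problem for *lower* semicontinuity, so that no solutions have to be followed as the parameters vary. This is possible because any violation of the moment equations can be corrected on the initial interval $[0,\underline T]$, by one operator that depends neither on $T$ nor on $N$. The proof needs no bounds for solutions, no rescaling and no weak convergence. It treats finite and infinite $N$ together.

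The ingredients have precedents. Remark 8.1 of Gugat (1999) notes that, monotonicity apart, the theorem is equivalent to joint continuity in $(N,T)$. We prove this joint continuity directly. One half of our identity is a form of the dual problem in his Lemma 6.4, and the upper semicontinuity of an infimum of continuous functions is used in his Lemma 6.8. Correcting a residual by means of a surjective linear operator is a classical device (see Graves, 1950). Studying moving subspaces together with their orthogonal complements belongs to the theory of Mosco convergence (see Mosco, 1971). Related abstract results on perturbed quadratic and minimum norm problems are given in Zolezzi (1978), Lucchetti and Mignanego (1980) and Izumino (1983). We use none of these results, only elementary Hilbert space theory.

## 2. Notation and assumptions

All spaces are real. Fix $0<\underline T\le\overline T$. We write $\langle\cdot,\cdot\rangle_{(0,T)}$ and $\|\cdot\|_{(0,T)}$ for the scalar product and the norm of $L^2(0,T)$, and we put $X=L^2(0,\overline T)$. Norms without a subscript are those of $X$, of $l^2$, or of operators.

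The data are functions $b,z_1,z_2,\ldots\in X$, a sequence $c\in l^2$, a number $\beta\in\mathbb R$, and bounded linear bijections $S_T$ of $L^2(0,T)$ for $T\in[\underline T,\overline T]$. We set $S=S_{\overline T}$; its inverse is bounded by the open mapping theorem. The operators are assumed to be *causal*, that is,

$$S_T(u|_{[0,T]})=(Su)|_{[0,T]}\qquad\text{for all } u\in X,\ T\in[\underline T,\overline T]. \tag{1}$$

Our only other assumption is the following Riesz inequality.

**(A1)** There are $M,P>0$ such that every finitely supported sequence $a$ satisfies

$$\frac1M\|a\|\le\Big\|\sum_j a_jz_j\Big\|_{(0,\underline T)}\le\Big\|\sum_j a_jz_j\Big\|_{(0,\overline T)}\le P\|a\|.$$

These hypotheses are all made in Gugat (1999). The additional conditions labelled (3), (A0) and (A2) there are not needed for our proof of the theorem.

Let $\overline{\mathbb N}=\mathbb N\cup\{\infty\}$. Our parameter is $p=(N,T)$. It ranges over the compact metric space

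$$\Lambda=\overline{\mathbb N}\times[\underline T,\overline T],\qquad d\big((N,T),(N',T')\big)=\Big|\frac1N-\frac1{N'}\Big|+|T-T'|,$$

where $1/\infty=0$.

Let $E_T:X\to X$ be multiplication by the indicator function of $[0,T]$. Let $\Pi_N:l^2\to l^2$ replace the entries with index greater than $N$ by zero, so that $\Pi_\infty=I$. Both are orthogonal projections.

By (A1), the map $a\mapsto\sum_ja_jz_j$ extends to a bounded operator $B:l^2\to X$ with

$$\|a\|\le M\|E_{\underline T}Ba\|\qquad\text{for all } a\in l^2. \tag{2}$$

Its adjoint is $B^*u=(\langle u,z_j\rangle_{(0,\overline T)})_{j\in\mathbb N}$. For $p=(N,T)\in\Lambda$ we define

$$K_p=\Pi_NB^*E_TS^{-1}:X\to l^2,\qquad\text{so that}\qquad K_p^*=(S^{-1})^*E_TB\,\Pi_N .$$

**LEMMA 2.1** *For fixed $y\in X$ and $a\in l^2$, the maps $p\mapsto K_py$ and $p\mapsto K_p^*a$ are continuous on $\Lambda$.*

**Proof.** We have

$$\|E_{T'}x'-E_Tx\|\le\|x'-x\|+\|E_{T'}x-E_Tx\|.$$

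The last term tends to zero as $T'\to T$, by dominated convergence. Hence $(T,x)\mapsto E_Tx$ is continuous. In the same way $(N,a)\mapsto\Pi_Na$ is continuous, because $\Pi_Na\to a$ as $N\to\infty$. The two maps in the lemma are compositions of these maps with fixed bounded operators. □

## 3. The problem and its discretization

For $(N,T)\in\Lambda$, problem $P_N(T)$ is

$$\min_{u\in L^2(0,T)}\ \|S_Tu-b\|^2_{(0,T)}-\beta^2\quad\text{s.t.}\quad\langle u,z_j\rangle_{(0,T)}=c_j\ \text{ for all } j\in\mathbb N,\ j\le N.$$

Let $\Omega(N,T)$ be the infimum in this problem. The original problem has the value function $\omega=\Omega(\infty,\cdot)$. The discretized problems have the value functions $\omega_N=\Omega(N,\cdot)$, $N\in\mathbb N$.

By causality, all these problems can be posed in the one space $X$ with one objective function.

**LEMMA 3.1** *For $p=(N,T)\in\Lambda$, let $F_p=\{y\in X: K_py=\Pi_Nc\}$. Then*

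$$\Omega(p)+\beta^2=\operatorname{dist}(b,F_p)^2 .$$

**Proof.** Given $y\in X$, put $u=(S^{-1}y)|_{[0,T]}$. By (1) and the injectivity of $S_T$, this is the unique function with $S_Tu=y|_{[0,T]}$. The definition of $K_p$ gives

$$K_py=\Pi_N\big(\langle u,z_j\rangle_{(0,T)}\big)_{j\in\mathbb N}.$$

Thus $F_p$ consists exactly of the extensions to $[0,\overline T]$ of the functions $S_Tu$ with $u$ feasible for $P_N(T)$. Among the extensions of a given $S_Tu$, the nearest to $b$ is the one that equals $b$ on $(T,\overline T]$. Its distance from $b$ is $\|S_Tu-b\|_{(0,T)}$. □

## 4. Solvability of the problems

The next lemma solves the moment equations for all parameters at once.

**LEMMA 4.1 (A COMMON RIGHT INVERSE)** *There is a bounded linear operator $R:l^2\to X$ such that $K_pR=\Pi_N$ for all $p=(N,T)\in\Lambda$.*

**Proof.** By (2), the operator $E_{\underline T}B$ has closed range and a bounded inverse on that range. Extending this inverse by zero on the orthogonal complement, we obtain a bounded operator $L:X\to l^2$ with $LE_{\underline T}B=I$. Let $R=SE_{\underline T}L^*$. Since $E_TE_{\underline T}=E_{\underline T}$, we have

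$$K_pR=\Pi_NB^*E_{\underline T}L^*=\Pi_N(LE_{\underline T}B)^*=\Pi_N.\qquad\square$$

In particular $Rc\in F_p$ for every $p$, and therefore

$$F_p=Rc+\ker K_p. \tag{3}$$

This closed affine subspace contains a unique point $y_p$ nearest to $b$. By the proof of Lemma 3.1, problem $P_N(T)$ has the unique solution $u_N(T)=(S^{-1}y_p)|_{[0,T]}$.

## 5. Continuity of the value function

Put $w=b-Rc$. This vector does not depend on the parameter.

**LEMMA 5.1 (TWO FORMULAS FOR THE VALUE)** *For all $p\in\Lambda$,*

$$\Omega(p)+\beta^2\;=\;\inf_{y\in X}\|w-y+RK_py\|^2\;=\;\sup_{a\in l^2}\Big(\|w\|^2-\|w-K_p^*a\|^2\Big). \tag{4}$$

**Proof.** Let $V=\ker K_p$. Lemma 3.1 and (3) give $\Omega(p)+\beta^2=\operatorname{dist}(w,V)^2$.

The operator $I-RK_p$ is the identity on $V$. It maps $X$ into $V$, since $K_p(I-RK_p)=K_p-\Pi_NK_p=0$. So its range is $V$, which proves the first formula.

By the theorem of Pythagoras,

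$$\operatorname{dist}(w,V)^2=\|w\|^2-\operatorname{dist}(w,V^\perp)^2.$$

The range of $K_p^*$ is dense in $V^\perp$, which proves the second formula. □

**THEOREM 5.1 (JOINT CONTINUITY)** *If (1) and (A1) hold, then $\Omega$ is finite and continuous on $\Lambda$.*

**Proof.** By (4), we have $0\le\Omega+\beta^2\le\|w\|^2$. For fixed $y$ and $a$, the expressions under the infimum and the supremum in (4) are continuous in $p$, by Lemma 2.1. An infimum of continuous functions is upper semicontinuous, and a supremum of continuous functions is lower semicontinuous. Hence $\Omega$ is both. □

## 6. Uniform convergence of the discretized value functions

We can now state the theorem of Gugat (1999) in full.

**THEOREM 6.1 (UNIFORM CONVERGENCE)** *Let the data be as in Section 2, and assume (1) and (A1). Then $\omega$ and all the functions $\omega_N$ are continuous on $[\underline T,\overline T]$. Moreover, $\omega_N\le\omega_{N+1}\le\omega$ for all $N\in\mathbb N$, and*

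$$\lim_{N\to\infty}\ \max_{T\in[\underline T,\overline T]}|\omega(T)-\omega_N(T)|=0 .$$

**Proof.** Continuity is contained in Theorem 5.1. The inequalities hold because additional equations can only reduce the feasible set. Finally, $\Omega$ is uniformly continuous on the compact space $\Lambda$, and $d\big((N,T),(\infty,T)\big)=1/N$ for every $T$. This gives the uniform convergence. □

We close with two consequences, under the same assumptions.

**REMARK 6.1** The optimal controls also converge uniformly in $T$. Let $p=(N,T)$ and $q=(\infty,T)$. Since $y_q\in F_q\subset F_p$, the vector $y_q-y_p$ is orthogonal to $y_p-b$. Hence $\|y_q-y_p\|^2=\omega(T)-\omega_N(T)$, and so

$$\|u_\infty(T)-u_N(T)\|_{(0,T)}\le\|S^{-1}\|\,\big(\omega(T)-\omega_N(T)\big)^{1/2}.$$

**REMARK 6.2** Suppose in addition that $\omega(\overline T)\le0$, which is condition (A0) of Gugat (1999). Let $T^*$ and $T_N^*$ be the first points of $[\underline T,\overline T]$ at which $\omega\le0$ and $\omega_N\le0$, respectively. They exist by continuity. The sequence $(T_N^*)$ increases to a limit $\tau\le T^*$, and Theorem 5.1 yields

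$$\omega(\tau)=\lim_{N\to\infty}\Omega(N,T_N^*)\le0.$$

Hence $\tau=T^*$. If $T^*>\underline T$, then $T_N^*>\underline T$ for large $N$, and continuity gives $\omega_N(T_N^*)=0$ for these $N$. This recovers Lemma 8.1 of Gugat (1999) on the approximation of the minimal controlling time.
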